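# Equilibrium Computation in General-sum Influence Games on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time algorithms for multi-agent influence games that are not constant-sum, extending the equilibrium computation theorem of Christia et al. (2021). The hypotheses of that theorem force all agents to have the same linear payoff function, or *type*. We show that, for any number of agents, a pure Nash equilibrium can be computed to exponential accuracy in polynomial time when there are two types. This is sharp: with three types the problem is PPAD-complete. We also give a fully polynomial-time approximation scheme whenever the payoff vectors have bounded rank, and a polynomial-time algorithm for any fixed number of agents with arbitrary non-decreasing linear payoffs.

## 1 Introduction

Advertisers who compete on a social network seldom want the same audience. Two firms may profit from different customers, and two parties may need different voters. Where should each spend, given that opinions will spread and that its rivals have goals of their own? And when can the resulting equilibrium be computed?

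We study these questions in the model of Christia et al. (2021). There is a weighted directed network with node set $V$, and a set $K$ of agents. Node $i$ has internal beliefs $s_{i,k}\ge0$ with $\sum_k s_{i,k}=1$. Agent $k$ chooses bids $b_{i,k}\ge 0$ with $\sum_i b_{i,k}\le B_k$, where $B_k>0$ is its budget. The internal beliefs become

$$s^{\rm post}_{i,k}=\frac{s_{i,k}+b_{i,k}}{1+\sum_l b_{i,l}},\tag{1}$$

and external beliefs then follow the dynamics of Friedkin and Johnsen (1990):

$$z^t_{i,k}=\frac{s^{\rm post}_{i,k}+\sum_j w_{j,i}z^{t-1}_{j,k}}{1+\sum_j w_{j,i}}.\tag{2}$$

Agent $k$ receives $f_k(\mathbf z^\infty_{\cdot,k})$.

Christia et al. assume that the $f_k$ are non-decreasing, convex and constant-sum, and they compute an equilibrium in polynomial time when the $f_k$ are linear. Up to additive constants, their assumptions force all the $f_k$ to be one and the same linear function (Lemma 2.1).

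We allow arbitrary payoffs $f_k(\mathbf z)=\mathbf c_k^T\mathbf z$ with $\mathbf c_k\ge0$, normalized so that $\|\mathbf c_k\|_1=1$. Agents with equal $\mathbf c_k$ have the same *type*, though their budgets and initial support may differ. The *rank* of the game is the dimension of the span of the $\mathbf c_k$. An *$\epsilon$-equilibrium* is a pure profile from which no agent can gain more than $\epsilon$ by deviating. We prove the following.

**Theorem 1.1.** *Every influence game with linear non-decreasing payoffs has a pure Nash equilibrium. For games described by $N$ bits and $\epsilon\in(0,1)$:*

*(a) With at most two types and any number of agents, an $\epsilon$-equilibrium can be computed in time polynomial in $N$ and $\log(1/\epsilon)$.*

*(b) With rank $r$ and any number of agents, an $\epsilon$-equilibrium can be computed in time $(N/\epsilon)^{O(4^r)}$.*

*(c) With any fixed number of agents, an $\epsilon$-equilibrium can be computed in time polynomial in $N$ and $\log(1/\epsilon)$.*

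*(d) With three types and $\epsilon$ given in binary, computing an $\epsilon$-equilibrium is PPAD-complete.*

The algorithmic statement of Christia et al. is the one-type case of (a). Unless PPAD $\subseteq$ FP, part (d) shows that "two" cannot be raised in (a), that $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ in (b), and that "agents" cannot be replaced by "types" in (c). We do not extend their uniqueness and learning statements.

The proofs describe each agent by one number, determined by its marginal value of money. Spending is a monotone operator in these numbers, apart from a correction for agents who aim at a majority of some node. We show that there is at most one such agent per type, and that there are at most $2\cdot4^r$ in total. Once their numbers are fixed, the ellipsoid method recovers all the others. For (d), we make the minor agents of a single type evaluate a circuit whose inputs are set by three major agents.

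**Additional Related Work.** Etesami (2021) and Bastopcu, Etesami, and Başar (2023) study dynamic versions of the game through no-regret learning. With linear payoffs, the game is a lottery Blotto game with head starts, closely related to the allocation game of Feldman, Lai, and Zhang (2005). Kim, Kim, and Kim (2018) analyze two players with different values and no head starts. A recent preprint (arXiv:2612.39751) proves uniqueness and convergence results for lottery Blotto games with proportional or nearly proportional values. Our types may be arbitrarily far apart. The hardness results of Bichler and Ghosh (2026) and Pollatos and Kontogiannis (2026) concern mixed equilibria of winner-take-all Blotto games.

The closest algorithm is that of Deng et al. (2024). They use budget multipliers and a monotonicity property to obtain an approximation scheme when each contest has two participants and a common prize. We also work with multipliers, together with the share functions of Cornes and Hartley (2005). The special behavior of a contestant whose share exceeds one half goes back to Dixit (1987). Our use of the ellipsoid method is modeled on gross-substitutes markets (Codenotti, Pemmaraju, and Varadarajan 2005), and the cell decomposition in (c) on Devanur and Kannan (2008). Theorem 1.1 parallels the rank hierarchy for bimatrix games (Kannan and Theobald 2010; Adsul et al. 2011; Mehta 2014), and our reduction starts from Mehta's fixed-point problem.

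## 2 Preliminaries & General-sum Influence Games

**Notation.** Let $n=|V|$, $m=|K|$ and $x_+=\max(x,0)$. We write poly for a polynomial in $N$ and $\log(1/\epsilon)$. A function is *computable* if its value at a rational point can be approximated to $j$ bits in time polynomial in $N$, $\log(1/\epsilon)$, $j$ and the length of the point.

### Payoffs and Types

The limit of (2) satisfies $(\mathbf z^\infty_{\cdot,k})^T=(\mathbf s^{\rm post}_{\cdot,k})^TA$. The influence matrix $A$ is non-negative, has unit column sums, and is obtained by one matrix inversion (Christia et al. 2021, Section 2). With $\mathbf a_{\cdot,k}=A\mathbf c_k$, the utility of agent $k$ is

$$u_k(\mathbf b)=\sum_i a_{i,k}\frac{s_{i,k}+b_{i,k}}{T_i},\qquad T_i=1+\sum_l b_{i,l}.\tag{3}$$

The columns of $\mathbf a$ sum to one, are equal within a type, and have rank at most $r$. Each $u_k$ is continuous, and concave in $\mathbf b_{\cdot,k}$, so a pure equilibrium exists (Rosen 1965). An agent with a constant payoff can be assigned another agent's type, so the normalization loses nothing.

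**Lemma 2.1.** *If $m\ge2$ and the $f_k$ are convex and constant-sum, then they are affine with a common linear part.*

*Proof.* Give agent $k$ the beliefs $\mathbf x$, agent $l$ the beliefs $\mathbf 1-\mathbf x$, and all others $\mathbf 0$. Then $f_k(\mathbf x)+f_l(\mathbf 1-\mathbf x)$ is constant. So $f_k$ is both convex and concave, and $f_l$ has the same linear part. □

### Multipliers

For $\mu\in\mathbb R^K$, think of $e^{-\mu_k}$ as agent $k$'s marginal value of money, and put $v_{i,k}=a_{i,k}e^{\mu_k}$. Define

$$\psi(v,T)=T-T^2/v,\qquad \tilde\psi(v,T)=\psi(v,\max(T,v/2)),$$

both equal to $-\infty$ when $v=0$. Thus $\tilde\psi\ge\psi$, and $\tilde\psi=v/4$ when $T\le v/2$.

**Definition 2.1.** The *total* $T_i(\mu)$ is the solution $T\ge1$ of

$$\sum_k\max\Big(\frac{s_{i,k}}T,\;1-\frac T{v_{i,k}}\Big)=1.\tag{4}$$

The *bids* and *truncated bids* are

$$b_{i,k}(\mu)=\big(\psi(v_{i,k},T_i(\mu))-s_{i,k}\big)_+,\qquad \tilde b_{i,k}(\mu)=\big(\tilde\psi(v_{i,k},T_i(\mu))-s_{i,k}\big)_+ .$$

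Agent $k$ is *dominant* at $\mu$ if $v_{i,k}>2T_i(\mu)$ for some $i$.

The left side of (4) is strictly decreasing in $T$, is at least $1$ at $T=1$, and tends to $0$. So $T_i(\mu)$ is well defined, and (4) says that $T_i(\mu)=1+\sum_kb_{i,k}(\mu)$. Truncation affects only dominant agents.

**Lemma 2.2.** *Let $t,u\ge0$ and $-u\le\mu'_l-\mu_l\le t$ for all $l$. Then:*

1. *$e^{-u}T_i(\mu)\le T_i(\mu')\le e^tT_i(\mu)$.*
2. *If $\mu'_k-\mu_k=t$, then $s_{i,k}+b_{i,k}(\mu')\ge e^{-u}(s_{i,k}+b_{i,k}(\mu))$.*
3. *If $\mu'_k-\mu_k=t$, then $\tilde b_{i,k}(\mu')\ge e^t\,\tilde b_{i,k}(\mu)$.*

*Proof.* No term of (4) increases when $(\mu,T)$ is replaced by $(\mu',e^tT)$. This gives the upper bound in 1, and the lower bound follows by symmetry.

For 2, we may assume $b_{i,k}(\mu)>0$, so that $s_{i,k}+b_{i,k}(\mu)=T_i(1-T_i/v_{i,k})$. Passing to $\mu'$ multiplies the first factor by at least $e^{-u}$ and does not lower the second.

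Part 3 follows from 1, because $\tilde\psi$ is homogeneous of degree one and non-increasing in $T$. □

By part 1, totals and bids are locally Lipschitz, hence differentiable almost everywhere. Fix a node and drop its index. Let $P=\{k:b_k>0\}$, and let $q_k=T/v_k<1$ for $k\in P$. At points of differentiability, $db_k=0$ for $k\notin P$, and for $k\in P$,

$$db_k=T\big(q_k\,d\mu_k+(1-2q_k)\,d\log T\big).\tag{5}$$

Summing over $k$ gives

$$d\log T=\frac1\Sigma\sum_{k\in P}q_k\,d\mu_k,\qquad \Sigma=1+\sum_{k\in P}(2q_k-1)\ge\sum_{k\in P}q_k,\tag{6}$$

where the inequality follows from (4). Integrating (5) along a segment and using part 1, we get

$$|b_{i,k}(\mu')-b_{i,k}(\mu)|\le3\,T_i(\mu)\,\|\mu'-\mu\|_\infty\quad\text{if }\|\mu'-\mu\|_\infty\le\tfrac1{10}.\tag{7}$$

Let $\eta=\frac14\min(\epsilon,\min_kB_k)$, and define the regularized *excess spending* and its truncation:

$$E_k(\mu)=\sum_ib_{i,k}(\mu)+\eta e^{\mu_k}-B_k,\qquad \tilde E_k(\mu)=\sum_i\tilde b_{i,k}(\mu)+\eta e^{\mu_k}-B_k .$$

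Then $E_k\le\tilde E_k$, with equality unless $k$ is dominant.

Let $U$ be the least integer above $\log(\max_kB_k/\eta)$. Both functions are negative when $\mu_k\le0$, since then $v_{i,k}\le1\le T_i$. Both are positive when $\mu_k\ge U$. By the Poincaré–Miranda theorem, $E$ has a zero in $[0,U]^K$. On this box $v_{i,k},T_i\le e^U$, so $E$ and $\tilde E$ are $\Lambda$-Lipschitz in the maximum norm, with $\Lambda=(2n+1)e^U$. They are computable by bisection on (4).

**Lemma 2.3.** *Let $\gamma=\epsilon^2/(144m)$. Suppose $\mu\in[0,U]^K$ and $\|E(\mu)\|_\infty\le\eta$. From any rational $\mu'$ with $\|\mu'-\mu\|_\infty\le\gamma$, an $\epsilon$-equilibrium can be computed in polynomial time.*

*Proof.* Put $\mathbf b=\mathbf b(\mu)$ and $T_i=T_i(\mu)$. Agent $k$ leaves between $0$ and $2\eta e^{\mu_k}$ unspent. Its marginal utility at node $i$ is $a_{i,k}(T_i-s_{i,k}-b_{i,k})/T_i^2$. This is at most $e^{-\mu_k}$, with equality if $b_{i,k}>0$. By concavity, $\mathbf b$ is a $2\eta$-equilibrium.

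Compute a rational $\hat b_{i,k}$ between $(b_{i,k}(\mu')-5\gamma T_i(\mu'))_+$ and $(b_{i,k}(\mu')-4\gamma T_i(\mu'))_+$. By (7), $b_{i,k}-9\gamma T_i\le\hat b_{i,k}\le b_{i,k}$. So $\hat{\mathbf b}$ is feasible. With $\theta=\epsilon/4$, the total at node $i$ falls by at most $\theta^2T_i$, and $u_k(\hat{\mathbf b})\ge u_k(\mathbf b)-\theta^2$.

Given a deviation $\mathbf x$ of agent $k$, let $\mathbf x'=(1-\theta)\mathbf x+\theta\mathbf b_{\cdot,k}$. The total at node $i$ under $(\mathbf x';\mathbf b_{-k})$ is at least $\theta T_i$. Replacing $\mathbf b_{-k}$ by $\hat{\mathbf b}_{-k}$ therefore multiplies it by at least $1-\theta$. Together with concavity, this gives

$$(1-\theta)^2u_k(\mathbf x;\hat{\mathbf b}_{-k})\le(1-\theta)u_k(\mathbf x';\hat{\mathbf b}_{-k})\le u_k(\mathbf x';\mathbf b_{-k})\le u_k(\hat{\mathbf b})+\theta^2+2\eta .$$

As $u_k\le1$, the deviation gains at most $2\theta+2\eta\le\epsilon$. □

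## 3 Solution Methods for General-sum Games of Influence

By Lemma 2.3, it suffices to approximate a point where $E$ is small. Four lemmas prepare the proof of parts (a)–(c). The first two solve the truncated system, the third limits the number of agents for whom truncation matters, and the fourth removes the truncation for one type.

**Lemma 3.1.** *For $\mu,\mu'\in[0,U]^K$, we have $\langle\tilde E(\mu')-\tilde E(\mu),\mu'-\mu\rangle\ge\eta\|\mu'-\mu\|_2^2$.*

*Proof.* The terms $\eta e^{\mu_k}$ supply the right side. Since the truncated bids are locally Lipschitz, it suffices to show that at each node their Jacobian has a non-negative quadratic form almost everywhere.

For $k\notin P$, the differential $d\tilde b_k$ is $0$ or $(v_k/4)\,d\mu_k$, which contributes a non-negative term. For $k\in P$ with $q_k\ge1/2$, it is given by (5). For $k\in P$ with $q_k<1/2$, it is $(T/(4q_k))\,d\mu_k$, and $1/(4q_k)\ge q_k$. By (6), the form at a vector $x$ is therefore at least

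$$T\Big[\sum_Pq_kx_k^2-\frac1\Sigma\Big(\sum_P(2q_k-1)_+\,x_k\Big)\Big(\sum_Pq_kx_k\Big)\Big].$$

Since $(2q_k-1)_+\le q_k$, the product of the two sums is at most $(\sum_Pq_k|x_k|)^2$. By Cauchy–Schwarz and (6), this is at most $\Sigma\sum_Pq_kx_k^2$. □

**Lemma 3.2.** *For $D\subseteq K$ and $\xi\in[0,U]^D$, there is a unique $\mu=\Phi_D(\xi)\in[0,U]^K$ with $\mu_D=\xi$ and $\tilde E_k(\mu)=0$ for all $k\notin D$. The map $\Phi_D$ is computable. If $\xi'\le\xi+t\mathbf 1$ with $t\ge0$, then $\Phi_D(\xi')\le\Phi_D(\xi)+t\mathbf 1$. In particular, $\Phi_D$ is order-preserving and $1$-Lipschitz in the maximum norm.*

*Proof.* Existence follows from Poincaré–Miranda, and uniqueness from Lemma 3.1.

If the largest coordinate of $\Phi_D(\xi')-\Phi_D(\xi)$ exceeded $t$, it would belong to some $k\notin D$. By Lemma 2.2(3), $\tilde E_k$ would then be strictly larger at $\Phi_D(\xi')$ than at $\Phi_D(\xi)$. But it vanishes at both.

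To reach accuracy $\gamma'$, let $G$ be $(\tilde E_k)_{k\notin D}$ as a function of the free coordinates, and let $\mu^*$ be its zero. Run the central-cut ellipsoid method. It encloses the points that survive all cuts in any prescribed exponentially small volume in polynomial time (Grötschel, Lovász, and Schrijver 1988, Theorem 3.2.1). A center outside the box is cut off by a facet. At a center $\mu$ inside the box, compute a rational $g$ with $\|g-G(\mu)\|_2\le\eta^2\gamma'/(8m\Lambda)$.

- If $\|g\|_2\le\eta\gamma'/2$, stop. Lemma 3.1 gives $\|\mu-\mu^*\|_2\le\gamma'$.
- Otherwise $\|\mu-\mu^*\|_2\ge\eta\gamma'/(4m\Lambda)$, and so $\langle g,\mu-\mu^*\rangle\ge\frac\eta2\|\mu-\mu^*\|_2^2$. Keep the half-space $\{x:\langle g,\mu-x\rangle\ge0\}$.

All points of the box within distance $\gamma'^2\,2^{-\rm poly}$ of $\mu^*$ survive every cut, so the method stops in polynomial time. □

The next lemma uses a standard packing argument. It is in the spirit of rank bounds for perturbed identity matrices (Alon 2009).

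**Lemma 3.3.** *At any $\mu$, a dominant agent has a strictly larger coordinate than every other agent of its type. In a game of rank $r$, at most $2\cdot4^r$ agents are dominant.*

*Proof.* Let $k$ be dominant because of node $i(k)$. Its term in (4) at that node exceeds $1/2$. So does the term of any $l$ with $v_{i(k),l}\ge v_{i(k),k}$, and hence no such $l\ne k$ exists. This proves the first claim. Likewise, any $l$ with $v_{i(k),l}\ge\frac23v_{i(k),k}$ has a term exceeding $1/4$, so at most one such $l\neq k$ exists.

Let $D$ be the set of dominant agents. For $l\in D$, define $x^l\in[0,1]^D$ by $x^l_k=v_{i(k),l}/v_{i(k),k}$. These vectors are the columns of a rescaled submatrix of $\mathbf a$, so their span has dimension $r'\le r$. Let $Q$ be the intersection of the span with $[0,1]^D$. It is convex and has positive $r'$-dimensional volume.

Each translate $x^l+\frac13Q$ lies in $\frac43Q$. If the translates for $k$ and $l$ meet, then comparing $k$-th coordinates gives $x^l_k\ge2/3$. So no point lies in three translates. Comparing volumes, $|D|\,3^{-r'}\le2\,(4/3)^{r'}$. □

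**Lemma 3.4.** *Let $K_1$ be the agents of one type, $D\subseteq K\setminus K_1$ and $\xi\in[0,U]^D$. There is a unique $\mu=\Psi_D(\xi)\in[0,U]^K$ with*

$$\mu_D=\xi,\qquad E_k(\mu)=0\ \ (k\in K_1),\qquad\tilde E_k(\mu)=0\ \ (k\notin K_1\cup D).$$

*The map $\Psi_D$ is computable and $2^{\rm poly}$-Lipschitz.*

*Proof.* For $p\in K_1$, let $h_p(t)=E_p(\Phi_{D\cup\{p\}}(\xi,t))$. By Lemma 3.2, raising $t$ by $t'$ raises each coordinate by an amount in $[0,t']$. By Lemma 2.2(2) with $u=0$, no bid of $p$ falls, so $h_p$ rises by at least $\eta t'$. Also $h_p(0)<0<h_p(U)$, and $h_p$ is $\Lambda$-Lipschitz in $(\xi,t)$. Hence $h_p$ has a unique root $t_p$, which is computable by bisection and $(\Lambda/\eta)$-Lipschitz in $\xi$. Put $\mu^p=\Phi_{D\cup\{p\}}(\xi,t_p)$.

Every solution $\mu$ equals some $\mu^p$. Indeed, let $p$ have the largest coordinate in $K_1$. By Lemma 3.3 the rest of $K_1$ is not dominant, and so satisfies $\tilde E_k=0$.

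Now let $\bar\mu=\Phi_D(\xi)$. Then $h_p(\bar\mu_p)=E_p(\bar\mu)\le0$. So $\mu^p\ge\bar\mu$, with equality exactly when $E_p(\bar\mu)=0$. If equality holds for all $p$, then $\bar\mu$ is the unique solution.

Otherwise $\bar\mu$ is not a solution, and equality fails for just one $p$, the dominant member of $K_1$ at $\bar\mu$. Its coordinate is the largest in $K_1$, and no coordinate rises more than it does from $\bar\mu$ to $\mu^p$. So no other member of $K_1$ is dominant at $\mu^p$, and $\mu^p$ is the unique solution.

In both cases, $\Psi_D(\xi)$ is the coordinatewise maximum of the $\mu^p$. It is therefore computable and Lipschitz. □

*Proof.* (of Theorem 1.1(a)–(c))

**(a) Two types.** Let the types be $K_1$ and $K_2$, with $K_2$ possibly empty, and let $\bar\mu=\Psi_\emptyset$. Then $E(\bar\mu)\le0$. By approximate evaluation, we either certify $\|E(\bar\mu)\|_\infty\le\eta$ and apply Lemma 2.3, or find $q\in K_2$ with $E_q(\bar\mu)<-\eta/2$.

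In the second case, consider the curve $\mu(t)=\Psi_{\{q\}}(t)$ for $t\in[\bar\mu_q,U]$, which starts at $\bar\mu$. The function $\tilde E_q(\mu(t))$ is continuous and is positive at $U$. By the uniqueness of $\Psi_\emptyset$, it vanishes only at $t=\bar\mu_q$. So it is non-negative throughout.

Consequently, whenever $E_q(\mu(t))<0$, agent $q$ is dominant. Then no other member of $K_2$ is dominant, and $E_k(\mu(t))=0$ for every $k\ne q$.

The function $E_q(\mu(t))$ is computable and $2^{\rm poly}$-Lipschitz. It is below $-\eta/4$ at a rational point just above $\bar\mu_q$, and positive at $U$. Bisection between these points finds $t$ with $|E_q(\mu(t))+\eta/4|\le\eta/8$. Then $\|E(\mu(t))\|_\infty\le\eta$, and Lemma 2.3 applies.

**(b) Bounded rank.** Let $\mu^*$ be a zero of $E$, and let $D$ be its set of dominant agents. Then $\mu^*=\Phi_D(\mu^*_D)$ and $|D|\le2\cdot4^r$.

Enumerate all sets $D$ of at most this size, and all $\xi$ in a grid of spacing at most $\gamma/2$ in $[0,U]^D$. There are $(mU/\gamma)^{O(4^r)}$ choices. For each, approximate $\Phi_D(\xi)$ within $\gamma/2$ and run the procedure of Lemma 2.3. Since $\Phi_D$ is $1$-Lipschitz, some resulting profile is an $\epsilon$-equilibrium.

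Discard the infeasible profiles. For the rest, estimate the largest gain from a deviation within $\epsilon$ by concave maximization. The profile with the smallest estimate is a $3\epsilon$-equilibrium, and we rescale $\epsilon$.

**(c) Fixed number of agents.** Use the variables $\lambda_k=e^{-\mu_k}\in[\eta/B_k,1]$. This box contains a zero of $E$. For non-empty $P\subseteq\{k:a_{i,k}>0\}$, let $h=\sum_{k\in P}\lambda_k/a_{i,k}$ and $\bar s=\sum_{k\notin P}s_{i,k}$. The left side of (4) is the maximum of $1/T$ and the functions $\bar s/T+|P|-hT$. Hence

$$T_i=\max\Big(1,\ \max_P\frac{|P|-1+\sqrt{(|P|-1)^2+4\bar sh}}{2h}\Big).$$

Each radicand is affine in $\lambda$. It is either identically zero or lies in $[2^{-\rm poly},2^{\rm poly}]$. On each interval $[4^{j-1},4^j]$, replace the square root by its Taylor polynomial at $4^j$. The series has rational coefficients and converges geometrically there. So polynomial degree gives a function $\hat E$ with $\|\hat E-E\|_\infty\le\eta/4$.

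The choices of intervals, maxima and positive parts in $\hat E$ are determined by the signs of polynomially many polynomials in $\lambda$. For each sign pattern, $\hat E$ is a rational function of polynomial degree and bit length.

In a fixed number of variables, the realizable sign patterns of a family of polynomials can be listed, each with an algebraic sample point, in time polynomial in their number, degree and bit length (Basu, Pollack, and Roy 2006, Chapter 13). List the patterns. For each, apply the same algorithm again to look for a point of the box with that pattern and $\|\hat E\|_\infty\le\eta/4$. A zero of $E$ qualifies, so some search succeeds. Approximate the point found and apply Lemma 2.3. □

## 4 Case Study: Three-type Games of Influence

We now prove Theorem 1.1(d). The network will have no edges, so $\mathbf a_{\cdot,k}=\mathbf c_k$. We leave the values unnormalized. This changes gains by polynomial factors only, and it does not affect Definition 2.1, Lemma 2.2, (5) or (6).

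### A Fixed-point Problem

Let $F:[0,1]^2\to[0,1]^2$ be given by a circuit with rational constants and gates for maximum, addition and multiplication by a rational. Finding a fixed point of $F$ is PPAD-hard (Mehta 2014, Theorem 14).

It suffices to find $x$ with $\|F(x)-x\|_\infty$ below a suitable exponentially small bound. Indeed, fix the outcomes of all maximum gates at $x$, and minimize the residual subject to these outcomes. This is a linear program of polynomial size, so a sufficiently small optimum must be zero.

Let $\Pi=\{\xi\in\mathbb R^3:\xi_1+\xi_2+\xi_3=0\}$. For $\xi\in\Pi$, let $x(\xi)$ be the point of $[0,1]^2$ nearest to $(\xi_2,\xi_3)$, and define

$$Z(\xi)=\xi-(-F_1-F_2,\;F_1,\;F_2)(x(\xi))\in\Pi .$$

Then $\|F(x(\xi))-x(\xi)\|_\infty\le\|Z(\xi)\|_\infty$, and $Z_p(\xi)>0$ whenever $\xi_p>1$.

Let $\kappa(z)=(1-2z)/(1-z)$. Applying $\kappa$ entrywise to $z^{\rm I}=(\frac{19}{20},\frac1{30},\frac1{40})$ and $z^{\rm II}=(\frac{19}{20},\frac1{40},\frac1{30})$ gives

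$$\kappa^{\rm I}=(-18,\tfrac{28}{29},\tfrac{38}{39}),\qquad\kappa^{\rm II}=(-18,\tfrac{38}{39},\tfrac{28}{29}).$$

Together with $\mathbf 1$, these form a basis of $\mathbb R^3$.

A *monotone program* has layers $0,\dots,H$. Layer $0$ holds the values $y_p=\xi_p$ for $p=1,2,3$. Every later gate $j$ has an *argument* $\theta_j+\sum_lM_{j,l}\,y_l$. Here $l$ ranges over the previous layer, $\theta_j$ is rational, and the $M_{j,l}$ are non-negative even integers given in unary. A gate below layer $H$ outputs either $\max(\cdot,0)$ or $\min(\cdot,0)$ of its argument. Layer $H$ has two gates, I and II, which output their arguments.

**Lemma 4.1.** *In polynomial time one can construct a monotone program such that, for some $C\ge1$ and all $\xi\in\Pi$,*

$$-(y_{\rm I}\kappa^{\rm I}+y_{\rm II}\kappa^{\rm II})\in C\,Z(\xi)+\mathbb R\mathbf 1 .$$

*Proof.* The coefficients of $-Z$ in the above basis are computed by a circuit of the same kind as $F$. We simulate that circuit, ignoring evenness at first.

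Call a function $\varphi$ on $\Pi$ *available* after a layer if both $\varphi$ and $-\varphi$ are arguments over that layer. Constants are available, and so are the inputs, because $-\xi_1=\xi_2+\xi_3$ and symmetrically. Sums and negatives of available functions are available. The four gates $\max(\pm\varphi,0)$ and $\min(\pm\varphi,0)$ make both $\varphi$ and $\varphi_+$ available one layer later, with coefficients at most $1$.

We can therefore carry values forward, take maxima, and multiply by integers through repeated doubling. To divide a value by a positive integer, we instead multiply all other values and all later constants by it, which changes only $C$. Finally, double every $M_{j,l}$ and multiply the constants in layer $\ell$ by $2^\ell$. □

### Gadgets

There are three *leaders* $1,2,3$, of three different types. All other agents are *followers*, and have the type of leader 1. We may assume that $m$ exceeds a large absolute constant. Put $\zeta=1/m^2$ and $\kappa_0=\kappa(\zeta)$. The *base point* $\mu^0$ has $e^{\mu^0_p}=1$ for leaders and $e^{\mu^0_k}=1/(20(1-\zeta))\le1/19$ for followers.

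A *gadget node* has two *participants* $k,l$, with shares $z_k,z_l$ and a base total $T$.

| Kind | Participants and shares | $T$ |
|---|---|---|
| duel | two leaders, $(\frac{11}{12},\frac1{12})$ or $(\frac12,\frac12)$ | any $T\ge4$ |
| port | leader $p$ with $z^{\rm I}_p$ or $z^{\rm II}_p$, and a follower with $\zeta$ | any $T\in(1,\frac{41}{40}]$ |
| link | two followers, $\zeta$ each | $1+\zeta$ |
| diode | two followers, *holder* and *challenger*, $\zeta$ each | $1+\zeta$ |

The data at a gadget node are as follows.

- The type of a participant $k$ values the node so that $v_k=T/(1-z_k)$ at $\mu^0$. This is consistent when leader 1 meets a follower, by the choice of $\mu^0$. Types without a participant have value $0$.
- The *base bids* $b^0_k,b^0_l$ divide $T-1$ in proportion to the shares, except that at a diode the holder bids all of it. Participant $k$ has internal belief $z_kT-b_k^0\ge0$.
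- Except at duels, every other follower has internal belief $2\zeta T$. The remaining belief goes to leader 1, or to leader 2 if leader 1 participates.

Every non-participant satisfies $\psi(v,T)\le s-\zeta$ at $\mu^0$. At a duel, followers have $v\le12T/19$. Elsewhere, followers have $\psi=\zeta T$, and a non-participating leader 1 has $\psi=19T/20$ and $s\ge(29/30-2m\zeta)T$. All remaining non-participants have value $0$. So $\mu^0$ induces the total $T$ and the base bids, and only participants bid near $\mu^0$.

Write $\mu=\mu^0+\rho\nu$, where $\rho>0$ will be chosen later, and measure changes in bids in units of $\rho$. At a duel, port or link, (5) and (6) show that the bid of participant $k$ changes to first order by

$$g\,\big(2\nu_k-\kappa(z_k)\nu_l\big),\qquad g=\frac{T(1-z_k)(1-z_l)}{3-2z_k-2z_l}.\tag{8}$$

We call $g$ the *weight* of the node. Links and diodes have a common weight $g_0\in[\frac13,\frac12]$.

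At a diode with holder $k$ and challenger $l$, the total is the larger of two smooth functions, corresponding to the bidder sets $\{k\}$ and $\{k,l\}$. The same formulas give the first-order changes

$$\phi=g_0(2\nu_l-\kappa_0\nu_k)_+\ \text{ for }l,\qquad \tfrac{1+\zeta}2\,\nu_k-\tfrac{\kappa_0}2\,\phi\ \text{ for }k.\tag{9}$$

We combine gadget nodes in four ways.

**Bundles.** A *bundle* is a set of identical ports of total weight $100$. The required sum of base totals is a number $X\in[200,2500]$, so $\lceil X\rceil-1$ ports achieve it.

**Duel systems.** Let $\mathbf e_{pq}$ denote the $3\times3$ matrix units. Per unit weight, the six uneven duels contribute the matrices $2\mathbf e_{pp}+2\mathbf e_{qq}+10\mathbf e_{pq}-\frac{10}{11}\mathbf e_{qp}$ to the leaders' spending. The three even duels contribute $2\mathbf e_{pp}+2\mathbf e_{qq}$. These nine matrices form a basis. The sum of the first six plus $\frac3{11}$ times the sum of the last three is $\frac{100}{11}\mathbf 1\mathbf 1^T$. Hence, for any matrix $J$ with entries $O(1)$ and a large enough constant $W\ge1$, the nine duels realize $W\mathbf 1\mathbf 1^T+J$ with all weights at least $1$. Such weights correspond to $T\ge4$.

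**Wires.** A *wire* of length $L$ is a path of links through $L$ new followers, indexed $1,\dots,L$, between two end followers indexed $0$ and $L+1$. The spending of the interior followers is unchanged to first order when $4\nu_j=\kappa_0(\nu_{j-1}+\nu_{j+1})$.

Define $x_0=0$, $x_1=1$ and $x_{j+1}=4x_j/\kappa_0-x_{j-1}$, so that $3x_j\le x_{j+1}\le8x_j$ for $j\ge1$. Then $\nu_1=(x_L\nu_0+\nu_{L+1})/x_{L+1}$. So the wire changes the spending of end $0$ by

$$d\,\nu_0-\delta\,\nu_{L+1},\qquad d\in[\tfrac12,1],\quad 8^{-L-1}\le\delta\le3^{-L},\tag{10}$$

and symmetrically for the other end. The interior system is diagonally dominant, so errors in it are amplified by only a constant factor. We also use *long* wires of length $L'$, with constants $d'$ and $\delta'$.

**Rectifiers.** Suppose each participant of a diode meets $\Delta\ge2$ ends of wires of length $L$. Put $d_1=\Delta d$ and $d_2=d_1+(1+\zeta)/2$. By (9) and (10), their budget equations have the form

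$$d_1\nu_l+\phi=I_l,\qquad d_2\nu_k-\kappa_0\phi/2=I_k,$$

where $I_k$ and $I_l$ collect all other terms. Solving gives

$$\phi=g_1\,(2I_l/d_1-\kappa_0I_k/d_2)_+,\qquad g_1=\frac{g_0}{1+2g_0/d_1+g_0\kappa_0^2/(2d_2)}.$$

So $\nu_k$ and $\nu_l$ are $O(1)$-Lipschitz functions of $(I_k,I_l)$ that vanish at the origin. With $\tau=\kappa_0g_1/(d_1d_2)$, which is less than $1$ and of order $\Delta^{-2}$,

$$I_k=0\ \Rightarrow\ \nu_k=\tau\max(I_l,0),\qquad I_l=0\ \Rightarrow\ \nu_l=\tau\min(I_k,0).\tag{11}$$

### The Game

Take the program of Lemma 4.1. Each gate below layer $H$, including those of layer $0$, gets an *exit* follower. Each gate above layer $0$ gets an *entry* follower. Call these followers *terminals*.

1. Join the entry and exit of each max or min gate by a diode. The entry is the challenger for a max gate and the holder for a min gate.
2. Join the exit of $l$ to the entry of $j$ by $M_{j,l}$ wires of length $L$. Add such wires from terminals to themselves until all terminals meet the same number $\Delta$ of wire ends. This is possible because the $M_{j,l}$ are even.
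3. For each leader $p$, add a *probe* follower. Join it to $p$ by a bundle with share $z^{\rm I}_p$, and to the $p$-th exit of layer $0$ by a long wire.
4. For $j\in\{{\rm I},{\rm II}\}$, join the entry of $j$ to each leader $p$ by a bundle with share $z^j_p$.

Let $\alpha=100\kappa_0/(200+d')$ and $\alpha'=100\kappa_0/(600+\Delta d)$, and define the decreasing scales

$$\sigma_0=\frac{\alpha\delta'}{d'+\Delta d},\qquad\sigma_\ell=\tau\delta\sigma_{\ell-1}\ \ (0<\ell<H),\qquad\sigma_H=\frac{\delta\sigma_{H-1}}{600+\Delta d}.$$

The length $L$ is a large polynomial in the size of the program, fixed below. The bounds in (10) do not depend on $\zeta$, so before fixing $m$ we can choose $L'=O(H(L+\log\Delta))$ such that

$$\delta'\sigma_0\le\delta\sigma_H.\tag{12}$$

Add a duel system with

$$J=100\alpha\,{\rm diag}(\kappa^{\rm I})+100\alpha'(\kappa^{\rm I}+\kappa^{\rm II})\mathbf 1^T-600\,{\rm Id}.$$

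Let $R=O(m)$ be the sum of the base totals of all gadget nodes. For each leader $p$, add $\lceil8R^2\rceil$ *wall* nodes. A wall has value $1/(1+2\rho)$ for the type of $p$ and value $0$ for the other types. Its internal belief belongs entirely to another leader. Nobody bids on a wall at $\mu^0$.

Each agent's budget is its spending at $\mu^0$, except that the entry of gate $j$ in layer $\ell$ gets an additional $\rho\,\delta\sigma_{\ell-1}\theta_j$. For large $L$, this adjustment is at most $\rho$ in absolute value. A follower's base spending lies between $\zeta/2$ and $O(m\zeta)$, so all budgets are positive for small $\rho$. The gadget nodes do not depend on $\rho$.

### Analysis

**Lemma 4.2.** *For a suitable $\epsilon$ of polynomial bit length, any $\epsilon$-equilibrium of this game yields, in polynomial time, rational numbers $e^{\mu_k}$ with $|\sum_ib_{i,k}(\mu)-B_k|\le\rho^2$ for all $k$.*

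*Proof.* In this proof, $C$ denotes quantities at most $2^{{\rm poly}(N)}$. Let $\mathbf b$ be the equilibrium, with totals $T_i$ and marginal utilities $\partial_iu_k$. Set $e^{-\mu_k}=\lambda_k=\max_i\partial_iu_k$. Each agent values some node with $s_{i,k}<1$, so $1/C\le\lambda_k\le C$.

Move agent $k$ a fraction $\sqrt\epsilon$ of the way toward spending everything on a maximizing node. Second derivatives are bounded by $C$, and the gain is at most $\epsilon$. Hence

$$\lambda_k\Big(B_k-\sum_ib_{i,k}\Big)+\sum_ib_{i,k}(\lambda_k-\partial_iu_k)\le C\sqrt\epsilon .$$

All terms on the left are non-negative. If $a_{i,k}>0$, then $s_{i,k}+b_{i,k}-\psi(v_{i,k},T_i)=(\lambda_k-\partial_iu_k)T_i^2/a_{i,k}$. So either this quantity or $b_{i,k}$ is at most $C\epsilon^{1/4}$. If $a_{i,k}=0$, then $b_{i,k}\le C\sqrt\epsilon$. In all cases, $b_{i,k}$ is within $C\epsilon^{1/4}$ of $(\psi(v_{i,k},T_i)-s_{i,k})_+$.

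Thus $T_i$ solves (4) up to $C\epsilon^{1/4}$. The left side of (4) decreases at rate at least $1/C$ between $T_i$ and $T_i(\mu)$. So $T_i$ and $b_{i,k}$ are within $C\epsilon^{1/4}$ of $T_i(\mu)$ and $b_{i,k}(\mu)$. The unspent budgets are at most $C\sqrt\epsilon$, and the claim follows. □

**Lemma 4.3.** *If $\rho\le\zeta/100$, the point $\mu$ of Lemma 4.2 satisfies $\|\mu-\mu^0\|_\infty=O(m^3\rho)$.*

*Proof.* Each agent's spending at $\mu$ is within $2\rho$ of its spending at $\mu^0$. No follower is dominant at either point, since it would then bid at least $1/2-3\zeta$ somewhere. Let $t,u\ge0$ be minimal with $-u\le\mu_k-\mu^0_k\le t$ for all $k$, and put $\bar u=1-e^{-u}$.

Suppose $t>0$. If it is attained by a follower, Lemma 2.2(3) gives $t\le4\rho/\zeta$. If it is attained by a leader $p$, Lemma 2.2(2) shows that the spending of $p$ on gadget nodes falls by at most $R\bar u$. So $p$ bids at most $\bar u/(8R)+\rho<1/2$ on each of its walls. No follower bids there, for otherwise $T_i<v_{i,p}/19$ and $p$ would bid at least $18/19$. The bid of $p$ is therefore $(\sqrt{v_{i,p}}-1)_+\ge(t-2\rho)/2$. In every case,

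$$t\le\bar u/(4R)+4\rho/\zeta\le1 .$$

Suppose $u>0$, and apply Lemma 2.2 with the two points exchanged. If $u$ is attained by a follower, then $\bar u\le4\rho/\zeta$. If it is attained by a leader $p$, then $p$ bids on no wall, and its bid at a gadget node of base total $T$ rises by at most $(e^t-1)T\le2tT$. At an even duel it bids at most $(v_{i,p}/4-1/2)_+\le e^{-u}(T-1)/2$, which is a fall of at least $\bar u$. In every case,

$$\bar u\le2Rt+4\rho/\zeta .$$

Together these inequalities give $t,\bar u=O(R\rho/\zeta)=O(m^3\rho)$.

It remains to pass from $\bar u$ to $u$. A follower attaining $u$ has $\bar u\le1/25$. A leader attaining $u$ still bids on some gadget node, where its base value $v$ is $O(1)$, so $u=O(1)$. Hence $u=O(\bar u)$. □

*Proof.* (of Theorem 1.1(d))

**Membership.** The map that sends each $\mathbf b_{\cdot,k}$ to the projection of $\mathbf b_{\cdot,k}+\nabla_ku_k(\mathbf b)$ onto its strategy set is polynomial-time computable and $2^{\rm poly}$-Lipschitz. Finding a point that such a map moves by at most a given amount is in PPAD (Etessami and Yannakakis 2010, Proposition 2.2). By concavity, an exponentially small displacement gives an $\epsilon$-equilibrium.

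**Hardness.** Take $\mu=\mu^0+\rho\nu$ from Lemma 4.2. By Lemma 4.3, $\|\nu\|_\infty=O(m^3)$. For small $\rho$, no follower bids on a wall, and (8) and (9) hold up to $\rho$ times a factor that is at most exponential and independent of $\rho$. Choose $\rho$ of polynomial bit length so that every linearized budget equation holds within $\delta\sigma_H$.

Let $\xi=(\nu_1,\nu_2,\nu_3)$ and $S=\xi_1+\xi_2+\xi_3$. For a gate $j$ in layer $\ell<H$, let $y_j$ be the value of $\nu/\sigma_\ell$ at its exit. For $j\in\{{\rm I},{\rm II}\}$, let $y_j$ be the value of $(\nu-\alpha'S)/\sigma_H$ at its entry. Let $\omega$ be $1$ plus the maximum of $|\nu|/\sigma_\ell$ over all terminals, where $\ell$ is the terminal's layer.

*Probes and layer 0.* The probe of leader $p$ satisfies

$$(200+d')\nu=100\kappa_0\xi_p+O(\delta'\sigma_0\omega+\delta\sigma_H).$$

By (12), its value is $\alpha\xi_p+O(\delta\sigma_H\omega)$. The budget equation of the $p$-th exit of layer $0$ then gives $y_p=\xi_p+O(\Delta\delta\omega)$.

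*Gates.* For a max or min gate $j$ in layer $\ell$, (10) gives

$$I_{\rm entry}=\delta\sigma_{\ell-1}\Big(\theta_j+\sum_lM_{j,l}\,y_l\Big)+O(\Delta\delta\sigma_\ell\omega),\qquad I_{\rm exit}=O(\Delta\delta\sigma_\ell\omega).$$

By (11), $y_j$ obeys its gate up to $O(\Delta\delta\omega)$. An entry in layer $H$ satisfies $(600+\Delta d)\nu-100\kappa_0S=I_{\rm entry}$, with $I_{\rm entry}$ of the same form. So $y_{\rm I}$ and $y_{\rm II}$ also obey their gates up to this error.

*Leaders.* Let $\rho h_p\ge0$ be the spending of leader $p$ on walls. The matrix $J$ cancels the terms that the bundles contribute through $\xi$, $\alpha\xi$ and $\alpha'S$. What remains of the leaders' equations is

$$WS\,\mathbf 1-100\,\sigma_H\,(y_{\rm I}\kappa^{\rm I}+y_{\rm II}\kappa^{\rm II})+h=O(\delta\sigma_H\omega).\tag{13}$$

Moreover, $h_p>0$ requires $e^{\mu_p}>1+2\rho$, and hence $\xi_p>3/2$. If $S\ge0$, take any row of (13). If $S<0$, take a row with $\xi_p<0$, where $h_p=0$. Either way,

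$$|S|=O\big(\sigma_H(|y_{\rm I}|+|y_{\rm II}|+\delta\omega)\big).\tag{14}$$

*Bounding the errors.* Let $\Gamma$ denote quantities that depend only on the program and are at most exponential in a polynomial of its size. Induction over the layers gives $|y_j|\le\Gamma(m^3+\delta\omega)$. The same bound holds for $|\nu|/\sigma_\ell$ at entries, by the Lipschitz property of rectifiers below layer $H$ and by (14) in layer $H$.

Thus $\omega\le\Gamma(m^3+\delta\omega)$, so $\omega\le2\Gamma m^3$ once $\Gamma\delta\le1/2$. Now $m$ is polynomial in $L$ and the size of the program, whereas $\delta\le3^{-L}$. A polynomial choice of $L$ therefore makes $\chi=\Gamma m^3\delta$ smaller than any prescribed exponentially small bound.

*Decoding.* Let $\bar\xi=\xi-(S/3)\mathbf 1\in\Pi$. Then $|S|=O(\chi)$, and $y_{\rm I},y_{\rm II}$ are within $O(\chi)$ of the exact outputs of the program at $\bar\xi$. Take the inner product of (13) with $Z=Z(\bar\xi)$, which is orthogonal to $\mathbf 1$. Lemma 4.1 yields

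$$100\,C\sigma_H\|Z\|_2^2+\langle h,Z\rangle\le O(\chi)\,\sigma_H\|Z\|_2 .$$

If $h_p>0$, then $\bar\xi_p>1$ and so $Z_p>0$. Hence $\langle h,Z\rangle\ge0$, and $\|Z\|_2=O(\chi)$. Since $F$ has an at most exponential Lipschitz constant, a sufficiently accurate rational approximation of $x(\bar\xi)$ is the required approximate fixed point. □

## 5 Conclusions & Future Research

Efficient equilibrium computation in influence games does not require constant-sum payoffs. Two types, or any fixed number of agents, allow exponential accuracy in polynomial time, and every fixed rank allows a fully polynomial-time approximation scheme. Exponential accuracy becomes PPAD-complete at three types.

Our results leave open whether exponential accuracy is tractable at rank two with more than two types. It is also open whether the exponent $O(4^r)$ can be reduced, and whether simple learning dynamics reach equilibrium with two types.

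## Broader Impact

These results are theoretical, and we have not implemented the algorithms. Methods for planning competitive campaigns can serve public information as well as manipulation. They can also help an outside observer predict which audiences rival campaigns will contest.
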